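# Optimal Complexity of Stochastic Simple Bilevel Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free oracle complexity of finding an $(\epsilon_f,\epsilon_g)$-stationary point of a nonconvex simple bilevel problem whose lower level satisfies the Polyak–Łojasiewicz (PL) inequality. Both gradients are Lipschitz, the upper-level gradient is bounded, and no modulus of continuity is imposed on the Hessians. For small $\epsilon_f$ and $\epsilon_f^m\le\epsilon_g\le1/4$, with $m$ any fixed integer, the complexity is $\Theta(\epsilon_f^{-1}\epsilon_g^{-1/2})$ with exact gradients, $\Theta(\epsilon_f^{-2}\epsilon_g^{-3/2})$ with bounded-variance noise, and $\Theta(\epsilon_f^{-3/2}\epsilon_g^{-1})$ when the noise is also mean-square smooth. A warm-started dynamic barrier method attains all three rates. The main contribution is the matching lower bounds, which hold for randomized algorithms in high dimension. They persist when the upper-level objective is known and the lower-level Hessian is uniformly close to a known projector. The same instance gives lower bounds of order $\varepsilon^{-3}$, $\varepsilon^{-7}$ and $\varepsilon^{-5}$ for penalty stationarity in general bilevel optimization with Lipschitz gradients and a strongly convex lower level.

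## 1 Introduction

Many learning tasks rank one objective above another. In *simple bilevel optimization*, a secondary loss selects among the minimizers of a primary loss, as in regularized training [9] and machine unlearning [16]. When both losses are observed through samples, the problem is

$$
\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)=\mathbb E[\tilde f(\mathbf x,\xi_f)]
\quad\text{s.t.}\quad
\mathbf x\in\arg\min_{\mathbf z\in\mathbb R^n} g(\mathbf z)=\mathbb E[\tilde g(\mathbf z,\xi_g)].\tag{1}
$$

For nonconvex objectives, Cao et al. [3] introduced $(\epsilon_f,\epsilon_g)$-stationarity and proved that dynamic barrier gradient descent [9] reaches it. Ahmadi et al. [1] gave the first stochastic guarantees, including one for a penalty-regularized method, PR-SDBPG. Cortild et al. [6] improved the bounds that hold without conditions on the trajectory. The exponents remain large (Table 1), because the multiplier grows as the lower-level gradient shrinks.

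The usual structural remedy is to assume that $g$ satisfies the PL inequality [5, 14, 17]. The lower-level problem is then easy on its own: every stationary point is a global minimizer, and gradient descent converges linearly. One would like to know how much of this benefit carries over to (1).

**Gap.** To our knowledge, no matching upper and lower bounds are available for (1) under the PL condition and first-order smoothness, even with exact gradients.

**Contributions.**

- **Upper bounds (Section 3).** Under PL, Lipschitz gradients and bounded $\nabla f$, the PR-SDBPG update attains the rates in Table 1 after a warm start and a change of parameters. This part uses standard tools.

- **Matching lower bounds (Section 4).** All three rates are optimal among dimension-free guarantees when $\epsilon_f$ is small and $\epsilon_f^m\le\epsilon_g\le1/4$, with constants depending on $m$. This holds even if $f$ is known and the condition number of $g$ is arbitrarily close to one. Consequently, PL saves at most a factor of order $\epsilon_g^{-1/2}$ over a general nonconvex lower level (Remark 3.1).

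- **General bilevel problems (Corollary 4.5).** Kwon et al. [13] find an $\varepsilon$-stationary point of the penalty function in $\mathcal O(\varepsilon^{-3})$, $\mathcal O(\varepsilon^{-7})$ and $\mathcal O(\varepsilon^{-5})$ calls in the three oracle models. We show that first-order smoothness alone admits no smaller exponents, even with a strongly convex lower level.

**Table 1.** Oracle calls for $(\epsilon,\epsilon)$-stationarity. The tolerances bound squared norms.

| Reference | Extra condition | Exact | Bounded variance | Mean-square smooth |
|---|---|---|---|---|
| Cao et al. [3] | none | $\mathcal O(\epsilon^{-2})$ | – | – |
| Ahmadi et al. [1] | bounded $\nabla g$ | – | $\mathcal O(\epsilon^{-10})$ | $\mathcal O(\epsilon^{-8})$ |
| Ahmadi et al. [1] | also rare visits, best case | – | $\mathcal O(\epsilon^{-6})$ | – |
| Cortild et al. [6] | none | – | $\mathcal O(\epsilon^{-7})$ | – |
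| **Theorems 3.2 and 4.4** | **PL** | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-7/2})$ | $\Theta(\epsilon^{-5/2})$ |

### 1.1 Additional related work

**Single-level lower bounds.** We take zero-chains and their random rotation from Carmon et al. [4], and Bernoulli masking of the next link from Arjevani et al. [2]. Kornowski [11] uses a block-structured construction for nonsmooth Lipschitz functions. Our instance nests chains at several scales and inserts each scale only within a matching distance of the lower-level solution set. This is what allows $g$ to be globally smooth and PL.

**General bilevel optimization.** With Lipschitz Hessians and PL-type conditions, Chen et al. [5] reach hypergradient norm $\varepsilon$ in $\tilde{\mathcal O}(\varepsilon^{-2})$ exact or $\tilde{\mathcal O}(\varepsilon^{-6})$ stochastic calls. The closest lower bounds are the $\Omega(\varepsilon^{-6})$ results for strongly convex lower levels in that smoother setting. They are due to Kwon, Kwon and Lyu [12], for a special oracle, and to Gu, Wu and Yang [10], for the standard one. The idea that coupling gradients are small near the lower-level solution, and thus easy to mask, appears in [12].

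## 2 Preliminaries

### 2.1 Assumptions and definitions

**Assumption 2.1.** The gradients of $f$ and $g$ are Lipschitz with constants $L_f$ and $L_g$, and $\|\nabla f\|\le G_f$. The infima $f^*,g^*$ are finite, with $f(0)-f^*\le\Delta_f$ and $g(0)-g^*\le\Delta_g$.

**Assumption 2.2 (PL).** For some $\mu\in(0,L_g]$ and all $\mathbf x$, we have $\|\nabla g(\mathbf x)\|^2\ge2\mu(g(\mathbf x)-g^*)$.

**Assumption 2.3 (Oracles).** For $h\in\{f,g\}$, the gradient $\nabla\tilde h(\mathbf x,\xi)$ is unbiased with variance at most $\nu_h^2$. We consider three models.

- **(EX)** Gradients are exact: $\nu_f=\nu_g=0$.
- **(BV)** Only the variance bound is assumed.
- **(MS)** In addition, $\mathbb E\|\nabla\tilde h(\mathbf x,\xi)-\nabla\tilde h(\mathbf x',\xi)\|^2\le L_h^2\|\mathbf x-\mathbf x'\|^2$.

In one *call*, an algorithm chooses $h$ and at most two points. It receives $\nabla\tilde h(\cdot,\xi)$ at those points for one fresh, independent sample $\xi$, as in [2]. Algorithms may be adaptive and randomized, and may query or output any point.

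**Stationarity metric.** We use the criterion of [3].

**Definition 2.1.** A point $\mathbf x$ is $(\epsilon_f,\epsilon_g)$-stationary if $\|\nabla g(\mathbf x)\|^2\le\epsilon_g$ and $\|\nabla f(\mathbf x)+\lambda\nabla g(\mathbf x)\|^2\le\epsilon_f$ for some $\lambda\ge0$.

Our bounds are expressed through

$$
\mathcal C=
\begin{cases}
\epsilon_f^{-1}\epsilon_g^{-1/2}&\text{in (EX)},\\
\epsilon_f^{-2}\epsilon_g^{-3/2}&\text{in (BV)},\\
\epsilon_f^{-3/2}\epsilon_g^{-1}&\text{in (MS)}.
\end{cases}
$$

## 3 Warm-started PR-SDBPG

### 3.1 Method

We use the multiplier of [1], with its penalty weight and regularizer both set to one. In (MS), gradients are estimated by the recursion of [7, 15].

**Algorithm 1.**

1. Starting from $0$, take $K_0$ stochastic gradient steps on $g$ with step size $1/L_g$ and batch size $N_0$. Call the result $\mathbf x_0$.
2. For $k=0,\dots,K-1$:
   - If $N_1$ divides $k$, let $\mathbf p_k,\mathbf q_k$ be averages of $N$ fresh gradients of $\tilde f,\tilde g$ at $\mathbf x_k$.
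   - Otherwise, obtain $\mathbf p_k,\mathbf q_k$ from $\mathbf p_{k-1},\mathbf q_{k-1}$ by adding averages of $N_1$ fresh differences $\nabla\tilde h(\mathbf x_k,\xi)-\nabla\tilde h(\mathbf x_{k-1},\xi)$, for $h=f,g$ respectively.
   - Set
$$
\lambda_k=\left[\frac{\beta(\|\mathbf q_k\|^2+1)-\mathbf q_k^\top\mathbf p_k}{2\|\mathbf q_k\|^2+1}\right]_+,\qquad
\mathbf d_k=\mathbf p_k+\lambda_k\mathbf q_k,\qquad
\mathbf x_{k+1}=\mathbf x_k-\eta\mathbf d_k.
$$
3. Return a uniformly random point among $\mathbf x_0,\dots,\mathbf x_{K-1}$.

### 3.2 Convergence analysis

The barrier direction is a preconditioned gradient estimate for $f+\beta g$.

**Lemma 3.1.** For $\beta>0$, we have $\mathbf d_k=A_k(\mathbf p_k+\beta\mathbf q_k)$ for a symmetric matrix with $\frac12I\preceq A_k\preceq I$.

The warm start keeps the initial gap of $f+\beta g$ bounded as $\beta$ grows.

**Theorem 3.2.** Let Assumptions 2.1–2.3 hold and $\epsilon_f,\epsilon_g\in(0,1]$. Take $\beta=(G_f+1)/\sqrt{\epsilon_g}$, and choose the other parameters as in Appendix B. Then Algorithm 1 returns an $(\epsilon_f,\epsilon_g)$-stationary point with probability at least $2/3$, using $\mathcal O(\mathcal C)$ calls. The hidden constant depends only on the constants in the assumptions.

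**Remark 3.1.** Without PL, one can skip the warm start and use the gap $\Delta_f+\beta\Delta_g$ in the same proof. This gives $\mathcal O(\epsilon_g^{-1/2}\mathcal C)$ calls.

## 4 Matching lower bounds

Write $a=\sqrt{\epsilon_f}$ and $b=\sqrt{\epsilon_g}$, and assume $a^m\le b\le1/2$.

**Challenges under the PL condition.** We would like $\arg\min g$ to be a graph $y=\phi(x)$ and $f$ to measure height. Here $\phi$ should be a chain of $a^{-2}b^{-1}$ hidden links, each of length $ab$ and slope $a$. There are two obstacles.

First, with orthogonal links the graph drops by order one across a set of diameter $\sqrt b$, so it is not uniformly Lipschitz. Second, $\phi$ has curvature $1/b$, so $\frac12(y-\phi(x))^2$ has large curvature away from the graph. We handle the first by nesting chains in a tree, and the second by removing the fine scales away from the graph.

### 4.1 A multiscale hard instance

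Fix $\gamma\in(0,1/4]$. We write $X\lesssim Y$ when $X\le CY$ with $C$ depending only on $m$. We first take $\delta>0$ small in terms of $m,\gamma$, and then take $a$ small in terms of $m,\delta$.

**Scalar functions.** Fix a smooth even $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. Put $\varphi(t)=t\zeta(t)$. Fix an absolute constant $M\ge4$ with

$$
M-63\sqrt M\,\|\zeta'\|_\infty-\|\varphi'\|_\infty\ge1.\tag{2}
$$

Let $\psi$ be smooth and odd, with $0\le\psi'\le M$, such that $\psi'=M$ for $2\le|t|\le3$ and $\psi'=0$ for $|t|\le1$ or $|t|\ge4$. Then $|\varphi|\le3$ and $|\psi|\le3M$.

**Scales.** Set

$$
J=m+2,\quad \alpha=10a,\quad \ell=\frac{\alpha b}{\delta},\quad B=\ell^{-1/(J-1)},\quad \ell_k=\ell B^{k-1},\quad \rho_k=bB^{k-1}.
$$

Since $a^{m+1}\le\ell\le5a/\delta$, for small $a$ we have

$$
\ell_J=1,\qquad \rho_k=\delta\ell_k/\alpha,\qquad M\le B\le1/a,\qquad \alpha\le\delta^2,\qquad \ell\le\delta b.\tag{3}
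$$

**The tree.** Take an ordered tree with its root at level $J+1$ and all leaves at level $1$. The root has $2D_0$ children, called *top nodes*. Every other internal node has $2D$ children. Here

$$
D_0=\lceil\delta/a\rceil,\qquad D=\lceil B/\sqrt M\rceil.
$$

Let $\mathcal V$ be the set of non-root nodes.

The variable is $\mathbf x=(x,w,y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. The *hidden vectors* are two orthonormal families in $\mathbb R^d$: a vector $u_i$ for each $i\in\mathcal V$, and a vector $v_j$ for each top node $j$. For $i\in\mathcal V$ at level $k$, put

$$
z_i=\langle u_i,x\rangle,\qquad t_i=z_i/\ell_k.
$$

We call $i$ *finished* if $|t_i|\ge3$.

The following weights smoothly select the first unfinished child. Let $\Pi_{\rm root}=1$ and, for a child $c$ of $i$, define

$$
\pi_c=\zeta(t_c)\prod_{c'\text{ earlier sibling of }c}\big(1-\zeta(t_{c'})\big),\qquad \Pi_c=\Pi_i\pi_c.
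$$

Each non-root node also has a gate:

$$
Q_i=
\begin{cases}
\dfrac1D\displaystyle\sum_{c\text{ among the last }D\text{ children of }i}\big(1-\zeta(t_c)\big),&i\text{ internal},\\[3mm]
\zeta(\|w\|)\big(1-\zeta(\langle v_j,w\rangle/\ell)\big),&i\text{ a leaf below top node }j.
\end{cases}
$$

For a node $i$ at level $k$, let

$$
h_i=\ell_{k-1}\sum_{c\text{ child of }i}\psi(t_c)+\ell_kQ_i\varphi(t_i),
$$

omitting the first term at leaves and the second at the root. Finally, put

$$
H_k=\sum_{i\text{ at level }k+1}\Pi_ih_i\quad(0\le k\le J),\qquad H=\sum_{k=0}^JH_k.
$$

**The objectives.** Let $\chi(x)=\zeta(\|x\|/R)$, where the radius $R$ is specified in Appendix A. Put

$$
\omega_1=\alpha\chi(H_0+H_1),\qquad \omega_k=\alpha\chi H_k\quad(2\le k\le J).
$$

We insert these layers from coarse to fine:

$$
r_J=y,\qquad r_{k-1}=r_k-\zeta(r_k/\rho_k)\,\omega_k\quad(k=J,\dots,1).\tag{4}
$$

Define

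$$
W=4\ell\,\chi(x)\,\zeta(\|w\|)\sum_{j\text{ top}}\Pi_jv_j,\qquad
g=\tfrac12r_0^2+\tfrac12\|w-W\|^2,\qquad
f=\sin y+\Lambda(\|x\|),
$$

where $\Lambda(0)=0$ and $\Lambda'(s)=\min\{1,[s/R-1]_+\}$. The function $f$ does not involve the hidden vectors.

**The oracles.** Let $g^{\rm BV}$ be $g$ with $H_0$ deleted, and let $g^{\rm MS}$ be $g$ with $W$ deleted. For $\circ\in\{{\rm BV},{\rm MS}\}$, use the sample functions

$$
\tilde g(\cdot,\xi)=g^\circ+\frac{\xi}{p}(g-g^\circ),\qquad \xi\sim{\rm Bernoulli}(p).\tag{5}
$$

The choice $p=1$ gives exact gradients.

### 4.2 Complexity results

The first two lemmas show that the instance is well conditioned and that its stationary points lie at the end of the chain. Let $P$ be the orthogonal projector onto the $(w,y)$ coordinates.

**Lemma 4.1 (Regularity).** Everywhere, $\|\nabla^2g-P\|\le\gamma$ and $\|\nabla g\|^2\ge2(1-\gamma)g$. For every $x$, we have $\min_{w,y}g(x,w,y)=0$. Assumption 2.1 holds with $\Delta_f=\Delta_g=L_f=1$, $G_f=\sqrt2$ and $L_g=1+\gamma$.

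**Lemma 4.2 (Stationary points).** Every $(a^2,b^2)$-stationary point satisfies $\|x\|<2R$ and $|z_j|\ge3$ for every top node $j$.

Next we describe what a call reveals. Given a set $\mathcal T_\tau$ of hidden vectors, call a point *$\tau$-blind* if both of the following hold:

- $\|x\|>3R$, or $|\langle u_i,x\rangle|<\ell$ for all $u_i\in\mathcal T_\tau$;
- $\|w\|>3$, or $|\langle v_j,w\rangle|<\ell$ for all $v_j\in\mathcal T_\tau$.

A subscript $[\tau]$ on a function means that the vectors in $\mathcal T_\tau$ are replaced by zero in its formula.

**Lemma 4.3 (Oracle properties).**

(a) Everywhere, $\|\nabla(g-g^{\rm BV})\|\lesssim ab$ and $\|\nabla^s(g-g^{\rm MS})\|\lesssim\ell$ for $s=1,2$.

(b) Put $T=D_0D^{J-1}$ if $\circ={\rm BV}$, and $T=2D_0$ if $\circ={\rm MS}$. There are sets $\mathcal T_1\supset\dots\supset\mathcal T_T$, with indices determined by the tree, such that $\mathcal T_T$ contains $u_j$ for the last top node $j$. Setting $\mathcal T_\tau=\emptyset$ for $\tau>T$, we have

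$$
g^\circ=g^\circ_{[\tau]}\qquad\text{and}\qquad g=g_{[\tau+1]}
$$

in a neighborhood of every $\tau$-blind point.

**Theorem 4.4 (Lower bounds).** Fix an integer $m\ge1$ and $\gamma\in(0,1/4]$. There are $c_0,\epsilon_0>0$, depending only on $m,\gamma$, with the following property. Let $0<\epsilon_f\le\epsilon_0$ and $\epsilon_f^m\le\epsilon_g\le1/4$, and fix one of the three oracle models.

For every randomized algorithm making at most $c_0\mathcal C$ lower-level calls, there is an instance satisfying Assumptions 2.1–2.3 with

$$
\Delta_f=\Delta_g=L_f=1,\quad G_f=\sqrt2,\quad L_g\le2,\quad \mu=1-\gamma,\quad \nu_f=0,\quad \nu_g\le1,
$$

on which, with probability at least $4/5$, the output is at distance more than $1$ from every $(\epsilon_f,\epsilon_g)$-stationary point.

The instance satisfies $\|\nabla^2g-P\|\le\gamma$, and its dimension is polynomial in $1/\epsilon_f$ for fixed $m,\gamma$. The algorithm may know $f$ and $P$ in advance.

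*Proof sketch.* For random hidden vectors in high dimension, queries are blind to all directions not yet revealed. By Lemma 4.3, the index $\tau$ then advances only when $\xi=1$. By Lemma 4.2, the algorithm must pass all $T$ stages, which takes order $T/p$ calls. The full proof is in Appendix F. ∎

Theorems 3.2 and 4.4 together give the complexity $\Theta(\mathcal C)$.

The instance is also a general bilevel problem, with upper variable $x$ and lower variable $Y=(w,y)$. For such problems, penalty methods [13, 17] work with

$$
\Phi_\sigma(x)=\frac1\sigma\Big(\min_Y\{\sigma f(x,Y)+g(x,Y)\}-\min_Yg(x,Y)\Big).
$$

**Corollary 4.5.** Consider general bilevel problems that satisfy Assumptions 2.1 and 2.3 jointly in $(x,Y)$, with the constants of Theorem 4.4, and in which $g(x,\cdot)$ is $3/4$-strongly convex. Let $\varepsilon$ be small. Suppose that on every such problem, in every dimension, an algorithm finds with probability at least $2/3$ a point $x$ with $\|\nabla\Phi_\sigma(x)\|\le\varepsilon$ for some $\sigma\in(0,\varepsilon]$. Then it needs $\Omega(\varepsilon^{-3})$ calls in (EX), $\Omega(\varepsilon^{-7})$ in (BV), and $\Omega(\varepsilon^{-5})$ in (MS).

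**Remark 4.1 (Comparison with smoother classes).** The Hessian of our $g$ stays close to $P$ but varies on the scale $\ell$. Its Lipschitz constant is not uniform in the tolerances. The corollary is therefore consistent with the faster rates of [5], whose constants depend on that quantity.

## 5 Conclusion

Under PL and first-order smoothness, $(\epsilon,\epsilon)$-stationarity has dimension-free complexity $\Theta(\epsilon^{-3/2})$, $\Theta(\epsilon^{-7/2})$ and $\Theta(\epsilon^{-5/2})$ in the exact, bounded-variance and mean-square smooth models. The hardness comes from fine structure in the lower-level solution set, which good conditioning does not remove. We do not establish tightness in fixed dimension, for $\epsilon_g$ smaller than every power of $\epsilon_f$, or for oracles that allow old samples to be queried again.

## References

[1] M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.

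[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[3] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.

[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. *COLT*, 2024.

[6] D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

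[8] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[9] C. Gong, X. Liu, Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: a dynamic barrier approach. *NeurIPS*, 2021.

[10] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[11] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[12] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.

[13] J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *ICLR*, 2024.

[14] B. Liu, M. Ye, S. Wright, P. Stone, Q. Liu. BOME! Bilevel optimization made easy: a simple first-order approach. *NeurIPS*, 2022.

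[15] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[16] H. Reisizadeh et al. BLUR: a bi-level optimization approach for LLM unlearning. *EACL*, 2026.

[17] H. Shen, T. Chen. On penalty-based bilevel gradient descent method. *ICML*, 2023.

# Technical Appendix

## A Auxiliary lemmas

**Lemma A.1 (Selector).** For $t\in\mathbb R^n$, let $\pi_j(t)=\zeta(t_j)\prod_{i<j}(1-\zeta(t_i))$. Then $\sum_j\pi_j\le1$, and $\sum_j|\partial\pi_j/\partial t_l|\le2\|\zeta'\|_\infty$ for each $l$. For every unit vector $e$ and $s=1,2$, the sum $\sum_j|\partial_e^s\pi_j|$ is bounded by a constant independent of $n$.

*Proof.* Put $q_i=\zeta(t_i)$. In independent trials with success probabilities $q_i$, the first success occurs at $j$ with probability $\pi_j$. Hence $\sum_j\pi_j\le1$.

Fix coefficients $c_j\in[-1,1]$ and put $Z=\sum_jc_j\pi_j$. This function is multilinear in $q$, and

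$$
\frac{\partial Z}{\partial q_l}=(c_l-Z_{>l})\prod_{k<l}(1-q_k),
$$

where $Z_{>l}\in[-1,1]$ depends only on the $q_k$ with $k>l$. Thus $|\partial Z/\partial t_l|\le2\|\zeta'\|_\infty$. For $i<l$, we also get

$$
\Big|\frac{\partial^2Z}{\partial q_i\partial q_l}\Big|\le2\prod_{k<l,\,k\ne i}(1-q_k).
$$

Since $\zeta\ge0$, we have $(\zeta')^2\le C\zeta$ with $C=2\|\zeta''\|_\infty$. It follows that $\|\nabla_tZ\|^2\le4C\sum_l\pi_l\le4C$.

The off-diagonal part of $\nabla_t^2Z$ has squared Frobenius norm at most

$$
8C^2\sum_{i<l}q_iq_l\prod_{k<l,\,k\ne i}(1-q_k)\le8C^2,
$$

because each summand is the probability that the first two successes occur at $i$ and $l$. The diagonal entries are at most $2\|\zeta''\|_\infty$ in absolute value.

To obtain the stated sums, take $c_j$ to be the sign of the relevant derivative of $\pi_j$ at the given point. ∎

**Lemma A.2 (Layers).** For unit $e$ and $s=0,1,2$,

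$$
\sum_{i\text{ at level }k}|\partial_e^s\Pi_i|\lesssim\ell_k^{-s},\qquad
\|\nabla^sH_0\|\lesssim\ell^{1-s},\qquad
\alpha\|\nabla^sH_k\|\lesssim\delta\rho_k^{1-s}\quad(1\le k\le J).
$$

Moreover, $\alpha|H|\lesssim\delta$.

*Proof.* The first bound follows by induction from the root, using $\Pi_c=\Pi_i\pi_c$, Lemma A.1 and the product rule. At a leaf, $\|\nabla^sh_i\|\lesssim\ell^{1-s}$, which gives the second bound.

Let $i$ be at level $k+1$, where $1\le k<J$. Both sums over its children have at most $2D$ terms, which depend on orthogonal coordinates. Since $D$ is comparable to $B$, we have $\|\nabla Q_i\|\lesssim B^{-1/2}\ell_k^{-1}$ and $\|\nabla^2Q_i\|\lesssim B^{-1}\ell_k^{-2}$. Therefore

$$
|h_i|\lesssim\ell_{k+1},\qquad \|\nabla h_i\|\lesssim\sqrt B,\qquad \|\nabla^2h_i\|\lesssim\ell_k^{-1}.
$$

By the product rule and the bound on the weights, $H_k$ satisfies the same three estimates. At the root,

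$$
|H_J|\lesssim\delta/a,\qquad \|\nabla H_J\|\lesssim a^{-1/2},\qquad \|\nabla^2H_J\|\lesssim1.
$$

Using (3), for all $1\le k\le J$ we obtain

$$
\alpha|H_k|\lesssim\ell_k\le\delta\rho_k,\qquad
\alpha\|\nabla H_k\|\lesssim\sqrt a\le\delta,\qquad
\alpha\|\nabla^2H_k\|\lesssim\alpha/\ell_k=\delta/\rho_k.
$$

Finally, $|H_k|\lesssim1$ for $k<J$, so $\alpha|H|\lesssim\alpha+\delta\lesssim\delta$. ∎

**Choice of $R$.** The derivative $\partial H/\partial z_i$ vanishes when $|z_i|\ge4$. Hence, for every $R>0$,

$$
|\langle x,\nabla_x(\chi H)\rangle|\le3\|\zeta'\|_\infty\sup|H|+4\sqrt{|\mathcal V|}\,\sup\|\nabla H\|.
$$

By Lemma A.2, the right side is at most a number $\Gamma$ that is polynomial in $1/a$ and independent of $R$, $d$ and the hidden vectors. Set $R=\max\{1,\rho_J,2\Gamma\}$. Then

$$
|\langle x/\|x\|,\nabla_x(\chi H)\rangle|\le\tfrac12\qquad\text{when }\|x\|\ge R.\tag{6}
$$

Since $\|\nabla^s\chi\|\lesssim R^{-s}$, Lemma A.2 and (3) also give

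$$
\|\nabla^s\omega_k\|\lesssim\delta\rho_k^{1-s},\qquad \|\nabla^sW\|\lesssim\ell\qquad(s=0,1,2).\tag{7}
$$

We take $\delta$ small enough that $|\omega_k|<\rho_k/2$ for all $k$.

**Lemma A.3 (Slope).** Suppose $\|x\|<2R$, $\|w-W\|\le\ell$, and some top node is unfinished. Then $\|\nabla_xH\|\ge1$.

*Proof.* Define recursively $V_i=h_i+\sum_{c\text{ child of }i}\pi_cV_c$, so that $H=V_{\rm root}$. Since $D\le2B/\sqrt M$, a non-root node at level $k$ satisfies $|h_i|\le15\sqrt M\ell_k$. Summing over lower levels gives $|V_i|\le30\sqrt M\ell_k$.

Among nodes that have $\Pi_i=1$ and an unfinished child, choose $i$ at the lowest level. Such a node exists because the root qualifies. Let $c$ be the first unfinished child of $i$, and let $k$ be the level of $c$.

The coordinate $z_c$ enters $H$ only through $V_i$, whose coefficient is $\Pi_i=1$. Thus

$$
\frac{\partial H}{\partial z_c}
=\psi'(t_c)-\frac BD\zeta'(t_c)\varphi(t_i)
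+\frac1{\ell_k}\sum_{c'\text{ child of }i}\frac{\partial\pi_{c'}}{\partial t_c}V_{c'}
+\pi_cQ_c\varphi'(t_c).
$$

The second term is present only if $i$ is not the root and $c$ is among its last $D$ children.

*Case 1: $2<|t_c|<3$.* The first term equals $M$. The others are bounded in absolute value by $3\sqrt M\|\zeta'\|_\infty$, $60\sqrt M\|\zeta'\|_\infty$ and $\|\varphi'\|_\infty$. By (2), the derivative is at least $1$.

*Case 2: $|t_c|\le2$.* Now $\zeta'(t_c)=0$ and $\pi_c=\Pi_c=\varphi'(t_c)=1$. The derivative is therefore at least $Q_c$.

If $c$ is internal, the choice of $i$ implies that all children of $c$ are finished, so $Q_c=1$.

If $c$ is a leaf, its top ancestor $j$ has $\Pi_j=1$, and the other top weights vanish. Since $\|w\|\le5\ell\le2$ and $\chi=1$, we have $W=4\ell v_j$. Hence $\langle v_j,w\rangle\ge3\ell$, and again $Q_c=1$.

In both cases, orthonormality of the $u_i$ gives $\|\nabla_xH\|\ge1$. ∎

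## B Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Drop the index $k$ and put $\mathbf u=\mathbf p+\beta\mathbf q$. Before clipping, the multiplier equals $\beta-\mathbf q^\top\mathbf u/(2\|\mathbf q\|^2+1)$. Clipping at zero moves it toward $\beta$. Hence

$$
\lambda=\beta-\theta\,\frac{\mathbf q^\top\mathbf u}{2\|\mathbf q\|^2+1}
$$

for some $\theta\in[0,1]$. Take $A=I-\theta\mathbf q\mathbf q^\top/(2\|\mathbf q\|^2+1)$. ∎

*Proof of Theorem 3.2.* Put $F=f+\beta g$, $L=L_f+\beta L_g$ and $\nu^2=\nu_f^2+\beta^2\nu_g^2$.

**Warm start.** Take $K_0=\lceil(L_g/\mu)\log\beta\rceil$ and $N_0=\lceil1+\beta\nu_g^2\rceil$. Each batch has variance at most $1/\beta$. Let $s_k$ be the expected lower-level gap after $k$ warm-start steps. Smoothness and PL give

$$
s_{k+1}\le(1-\mu/L_g)s_k+\frac1{2L_g\beta},\qquad\text{so}\qquad
s_k\le(1-\mu/L_g)^k\Delta_g+\frac1{2\mu\beta}.
$$

In particular, $\beta s_{K_0}=\mathcal O(1)$. Step $k$ has expected length at most $L_g^{-1}(2L_gs_k+1/\beta)^{1/2}$. Summing gives $\mathbb E\|\mathbf x_0\|=\mathcal O(1+K_0\beta^{-1/2})=\mathcal O(1)$. Consequently,

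$$
\mathbb EF(\mathbf x_0)-\inf F\le\Delta_f+G_f\mathbb E\|\mathbf x_0\|+\beta s_{K_0}\le\Delta
$$

for a constant $\Delta\ge1$ depending only on the constants in the assumptions.

**Main loop.** Take

$$
\eta=\frac1{2L},\qquad K=\Big\lceil\frac{408L\Delta}{\epsilon_f}\Big\rceil,\qquad N=\Big\lceil1+\frac{216\nu^2}{\epsilon_f}\Big\rceil.
$$

Set $N_1=\lceil\sqrt N\rceil$ in (MS), and $N_1=1$ otherwise. We follow the usual descent argument [7, 8].

Let $\mathbf u_k=\mathbf p_k+\beta\mathbf q_k$ and $\mathbf e_k=\mathbf u_k-\nabla F(\mathbf x_k)$. Lemma 3.1 gives $\langle\mathbf u_k,\mathbf d_k\rangle\ge\|\mathbf d_k\|^2$ and $\|\mathbf u_k\|\le2\|\mathbf d_k\|$. By smoothness and Young's inequality,

$$
F(\mathbf x_{k+1})\le F(\mathbf x_k)-\tfrac\eta2\|\mathbf d_k\|^2+\eta\|\mathbf e_k\|^2.
$$

Let $\bar d$ and $\bar e$ be the averages of $\mathbb E\|\mathbf d_k\|^2$ and $\mathbb E\|\mathbf e_k\|^2$ over $k<K$. Telescoping gives $\bar d\le4L\Delta/K+2\bar e$.

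When $N_1$ divides $k$, we have $\mathbb E\|\mathbf e_k\|^2\le\nu^2/N$. Otherwise, $\mathbf e_k-\mathbf e_{k-1}$ is conditionally centered, with variance at most $L^2\eta^2\|\mathbf d_{k-1}\|^2/N_1$. Each increment affects at most $N_1$ errors, so $\bar e\le\nu^2/N+\bar d/4$.

Combining these estimates gives $\bar d\le8L\Delta/K+4\nu^2/N$. The output $\hat{\mathbf x}$ therefore satisfies

$$
\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le8\bar d+2\bar e\le\frac{68L\Delta}K+\frac{36\nu^2}N\le\frac{\epsilon_f}3.
$$

By Markov's inequality, $\|\nabla F(\hat{\mathbf x})\|^2\le\epsilon_f$ with probability at least $2/3$. On this event, $\|\nabla g(\hat{\mathbf x})\|\le(G_f+1)/\beta=\sqrt{\epsilon_g}$. Definition 2.1 then holds with $\lambda=\beta$.

**Cost.** We have $K=\mathcal O(\epsilon_f^{-1}\epsilon_g^{-1/2})$. In (EX), $N=1$. Otherwise, $N=\mathcal O(\epsilon_f^{-1}\epsilon_g^{-1})$. The main loop uses $\mathcal O(KN)$ calls in (EX) and (BV), and $\mathcal O(N+K\sqrt N)$ in (MS). These counts and the warm-start cost $K_0N_0$ are all $\mathcal O(\mathcal C)$. ∎

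## C Proof of Lemma 4.1

We show by downward induction on $k$ that

$$
\|\nabla r_k-e_y\|\lesssim\delta,\qquad (|r_k|+\rho_{k+1})\|\nabla^2r_k\|\lesssim\delta,\tag{8}
$$

where $e_y$ is the unit vector in the $y$ direction. Both left sides vanish for $k=J$.

Differentiate (4), evaluating $\zeta$ and its derivatives at $r_k/\rho_k$:

$$
\nabla r_{k-1}=\Big(1-\frac{\zeta'\omega_k}{\rho_k}\Big)\nabla r_k-\zeta\nabla\omega_k,\qquad
\nabla^2r_{k-1}=\Big(1-\frac{\zeta'\omega_k}{\rho_k}\Big)\nabla^2r_k-E_k,
$$

where

$$
E_k=\frac{\zeta''\omega_k}{\rho_k^2}\nabla r_k\nabla r_k^\top
+\frac{\zeta'}{\rho_k}\big(\nabla r_k\nabla\omega_k^\top+\nabla\omega_k\nabla r_k^\top\big)
+\zeta\nabla^2\omega_k.
$$

The first estimate in (8) follows from (7).

For the second, (7) gives $\|E_k\|\lesssim\delta/\rho_k$, and $E_k=0$ unless $|r_k|\le3\rho_k$. In addition,

$$
|r_{k-1}|+\rho_k\le|r_k|+2\rho_k\le|r_k|+\rho_{k+1}.
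$$

Multiplying the Hessian identity by $|r_{k-1}|+\rho_k$ completes the step. There are $J=m+2$ steps, so the constants depend only on $m$.

Write $g=\frac12\|\mathbf r\|^2$ with $\mathbf r=(w-W,r_0)$. By (7) and (8), the Jacobian of $\mathbf r$ is within $\mathcal O(\delta)$ of the map $(x,w,y)\mapsto(w,y)$. The remaining terms of $\nabla^2g$ are

$$
r_0\nabla^2r_0\qquad\text{and}\qquad-\langle w-W,\nabla^2W\rangle.
$$

The first is $\mathcal O(\delta)$ by (8). The second is $\mathcal O(\ell)$, because $W$ vanishes for $\|w\|\ge3$. Hence, for small $\delta$,

$$
\|\nabla^2g-P\|\le\gamma,\qquad \|\nabla_{w,y}g\|^2\ge(1-\gamma)\|\mathbf r\|^2=2(1-\gamma)g.\tag{9}
$$

Thus $g(x,\cdot)$ is strongly convex, and (9) shows that it vanishes at its minimizer.

Finally, $g(0)=8\ell^2\le1$, $f(0)=0$ and $f^*=-1$. The bounds on $\nabla f$ follow from its formula and $R\ge1$. ∎

## D Proof of Lemma 4.2

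Suppose $\|\nabla g\|\le b$ and $\|\nabla f+\lambda\nabla g\|\le a$ at some point, with $\lambda\ge0$.

**All layers are present.** By (9), $|r_0|\le\frac32b=\frac32\rho_1$. Whenever $|r_{k-1}|\le\frac32\rho_k$, the bound $|\omega_k|<\rho_k/2$ gives

$$
|r_k|<2\rho_k\le\tfrac32\rho_{k+1}.
$$

By induction, every cutoff in (4) equals one near the point. Hence $r_0=y-\alpha\chi H$ there. Lemma A.2 gives $|y|\le\frac34+\mathcal O(\delta)\le1$.

**The $y$ component.** Put $\theta=-\lambda r_0$. Stationarity gives $|\cos y-\theta|\le a$. For small $a$, it follows that $\theta\in[\frac12,2]$, and therefore $\lambda\ge1/(3b)$.

**The $w$ component.** Writing $\partial_wW$ for the Jacobian, this component is

$$
\theta\alpha\chi\nabla_wH_0+(I-\partial_wW)^\top\lambda(w-W).
$$

Since $\|\nabla H_0\|\lesssim1$ and $\|\partial_wW\|\le1/2$, we obtain $\lambda\|w-W\|\lesssim a$. Thus $\|w-W\|\lesssim ab=\delta\ell/10$. For small $\delta$, this gives $\|w-W\|\le\ell$.

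**The $x$ component.** The term $(\partial_xW)^\top\lambda(w-W)$ has norm $\mathcal O(\ell a)\le a$. Hence

$$
\|\nabla_x\Lambda(\|x\|)+\theta\alpha\nabla_x(\chi H)\|\le2a.\tag{10}
$$

If $\|x\|\ge2R$, then by (6) the radial component of this vector is at least $1-\alpha>2a$. So $\|x\|<2R$, and $\chi=1$ near $x$.

Suppose some top node is unfinished. Lemma A.3 gives $\|\nabla_xH\|\ge1$. If $\|x\|\le R$, the first term in (10) vanishes, and the norm is at least $\theta\alpha\ge5a$. If $\|x\|>R$, project onto $x^\perp$ and use (6). The norm is then at least $\theta\alpha/2\ge2.5a$. Both cases contradict (10).

All top nodes are therefore finished. Since $\ell_J=1$, this means $|z_j|\ge3$ for each of them. ∎

## E Proof of Lemma 4.3

**Part (a).** Let $r_0'$ be the residual with $H_0$ deleted. Then

$$
e:=r_0-r_0'=-\zeta(r_1/b)\,\alpha\chi H_0.
$$

By Lemma A.2, (3) and (8), we have $|e|\lesssim a\ell\le ab$, $\|\nabla e\|\lesssim a$ and $\|\nabla r_0'\|\lesssim1$. On the support of $e$, we have $|r_1|\le3b$, and hence $|r_0|\le4b$. Therefore

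$$
\|\nabla(g-g^{\rm BV})\|=\|r_0\nabla e+e\nabla r_0'\|\lesssim ab.
$$

Next, $g-g^{\rm MS}=-\langle w,W\rangle+\frac12\|W\|^2$. This function vanishes for $\|w\|\ge3$, so its derivative bounds follow from (7).

**Part (b).** The set of $\tau$-blind points is open. Where $\|x\|>3R$, every function in question equals $\frac12(y^2+\|w\|^2)$. We may therefore work where $|z_i|<\ell$ for all $u_i\in\mathcal T_\tau$.

For these nodes, $\zeta(t_i)=1$ and $\psi(t_i)=0$, exactly as if $u_i=0$. Such a coordinate can thus affect the formulas only through the product

$$
\Pi_iQ_i\varphi(t_i).\tag{11}
$$

*The case $\circ={\rm BV}$.* Order $\mathcal V$ in post-order, so that each node comes after the subtrees of its children, taken from left to right. Call a leaf *essential* if its path from the root always uses a child in the first half. There are $T=D_0D^{J-1}$ essential leaves, say $i_1<\dots<i_T$. Set

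$$
\mathcal T_\tau=\{u_i:i\ge i_\tau\}.
$$

The last top node comes last in this order, so its vector belongs to $\mathcal T_T$.

A node $i>i_\tau$ is of one of two kinds.

- It is a proper ancestor of $i_\tau$. Its last $D$ children then come after $i_\tau$, so $Q_i=0$.
- It lies in the subtree of a later sibling of some node $c$ on the path to $i_\tau$, possibly $c=i_\tau$. Since $\zeta(t_c)=1$, we have $\Pi_i=0$.

In both cases (11) vanishes. The only remaining dependence on $\mathcal T_\tau$ is through $u_{i_\tau}$ in $H_0$. That layer is absent from $g^{\rm BV}$, and $u_{i_\tau}\notin\mathcal T_{\tau+1}$. This proves both identities.

*The case $\circ={\rm MS}$.* Number the top nodes $1,\dots,T$. Let $\mathcal T_\tau$ consist of the vectors $v_j$ with $j\ge\tau$, together with all $u_i$ in the subtrees of these top nodes, including the top nodes themselves.

For $j>\tau$, every weight in subtree $j$ vanishes, because $\zeta(t_\tau)=1$.

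In subtree $\tau$, every gate vanishes. At an internal node, this holds because all its children have $\zeta(t_c)=1$. At a leaf, it holds because $\|w\|>3$ or $|\langle v_\tau,w\rangle|<\ell$.

Hence no layer $H_k$ depends on $\mathcal T_\tau$, and $W$ depends on it only through $v_\tau$. Since $W$ is absent from $g^{\rm MS}$ and $v_\tau\notin\mathcal T_{\tau+1}$, both identities follow. ∎

## F Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Lemma 4.1 verifies Assumptions 2.1 and 2.2.

**Choice of oracle.** Use (5) with the following parameters, where $C$ is large in terms of $m$. In each case, $p\le1$ for small $a$.

| Model | $\circ$ | $p$ | Order of $T$ | Order of $T/p$ |
|---|---|---|---|---|
| (EX) | BV | $1$ | $a^{-2}b^{-1}$ | $a^{-2}b^{-1}$ |
| (BV) | BV | $Ca^2b^2$ | $a^{-2}b^{-1}$ | $a^{-4}b^{-3}$ |
| (MS) | MS | $C\ell^2$ | $a^{-1}$ | $a^{-3}b^{-2}$ |

The orders follow from $B^{J-1}=1/\ell$ and $\ell=10ab/\delta$, with constants depending only on $m,\gamma$. The last column equals $\mathcal C$.

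The oracle is unbiased. By Lemma 4.3(a), its variance is

$$
\frac{1-p}{p}\|\nabla(g-g^\circ)\|^2\le1.
$$

In (MS), the same calculation for gradient differences bounds the squared mean-square Lipschitz constant by $(1+\gamma)^2+1\le4$. Thus Assumption 2.3 holds.

It remains to show that $S=\lfloor T/(10p)\rfloor$ calls do not suffice. We may assume that the algorithm makes exactly $S$ lower-level calls. Calls to $f$ reveal nothing about the hidden vectors, so we ignore them.

**An auxiliary run.** Draw the two orthonormal families independently and uniformly. Let $\xi_1,\dots,\xi_S$ be the oracle samples, and put $\tau_s=1+\sum_{s'<s}\xi_{s'}$.

Run the algorithm a second time with the same internal randomness, answering call $s$ with the gradients of

$$
g^\circ_{[\tau_s]}+\frac{\xi_s}{p}\big(g_{[\tau_s+1]}-g^\circ_{[\tau_s]}\big).
$$

This answer uses only hidden vectors outside $\mathcal T_{\tau_{s+1}}$. Regard the output as query $S+1$.

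Condition on all the samples and on the internal randomness. In the auxiliary run, the points of query $s$ are then determined by the hidden vectors outside $\mathcal T_{\tau_s}$. Given these vectors, each vector in $\mathcal T_{\tau_s}$ is uniform on the unit sphere of a subspace of dimension at least $d-|\mathcal V|$.

The inner product of such a vector with a fixed vector of norm at most $3R$ has second moment at most $9R^2/(d-|\mathcal V|)$. There are at most $2S+1$ points and $2|\mathcal V|$ hidden vectors. By Markov's inequality and a union bound, the probability that some point of some query $s$ is not $\tau_s$-blind is at most

$$
\frac{18(2S+1)|\mathcal V|R^2}{\ell^2(d-|\mathcal V|)}.
$$

Choose $d$, polynomial in $1/a$, so that this is at most $1/10$.

**Conclusion.** If all auxiliary queries are blind, Lemma 4.3(b) and induction on $s$ show that the real and auxiliary runs coincide. Moreover,

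$$
\mathbb P(\tau_{S+1}>T)\le pS/T\le1/10.
$$

With probability at least $4/5$, the real output is therefore $T$-blind. For the last top node $j$, it then satisfies

$$
\|x\|>3R\qquad\text{or}\qquad|z_j|<\ell.\tag{12}
$$

By Lemma 4.2 and $R\ge1$, such a point is at distance more than $1$ from every stationary point. Averaging over the hidden vectors yields a fixed instance on which (12) has probability at least $4/5$. ∎

*Proof of Corollary 4.5.* Take $m=1$, $\gamma=1/4$, $a=\varepsilon$ and $b=2\varepsilon$. By Lemma 4.1, $g(x,\cdot)$ is $3/4$-strongly convex with minimum zero.

For $0<\sigma\le\varepsilon\le1/4$, the function $\sigma f+g$ is strongly convex in $Y$. Let $Y_\sigma(x)$ be its minimizer. At $(x,Y_\sigma(x))$, the envelope theorem gives

$$
\nabla f+\sigma^{-1}\nabla g=(\nabla\Phi_\sigma(x),0).
$$

If $\|\nabla\Phi_\sigma(x)\|\le\varepsilon$, then $\|\nabla g\|\le\sigma(\sqrt2+\varepsilon)\le b$. The point $(x,Y_\sigma(x))$ is then $(a^2,b^2)$-stationary, so by Lemma 4.2 the vector $x$ cannot satisfy (12).

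However, (12) holds with probability at least $4/5$ after at most $c_0\mathcal C$ calls. For the present $a$ and $b$, the three values of $\mathcal C$ have orders $\varepsilon^{-3}$, $\varepsilon^{-7}$ and $\varepsilon^{-5}$. ∎
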